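# Feature significance for saddle points of a multivariate density

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature significance asks whether structure seen in a kernel estimate is present in the underlying density. This paper finds how faint a saddle point can be if $n$ observations are to establish that a given ball in $\mathbb R^d$ contains a stationary point. Tests must keep their level over a known Hölder class of order $s>1$. The alternative is a locally flat density plus $\delta$ times a fixed smooth profile, whose stationary points in the ball are interior, non-degenerate saddles of distinct heights. The critical amplitude $\delta$ has exact order $(n^{-2}\log n)^{(s-1)/(4s+3)}$ for $d=2$ and $n^{-(s-1)/(2s+d)}$ for $d\ge4$. The latter order also holds for $d=3$, up to a logarithmic factor. In each case a saddle point needs polynomially more data than a mode. For $s=3$ and $d\ge4$ the bound is attained by a kernel gradient estimator with the bandwidth order of Duong et al. (2008).

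## 1. Introduction

The stationary points of a density summarize its shape: modes mark clusters, and saddle points mark the places where clusters meet. Chaudhuri and Marron (1999) and Godtliebsen et al. (2002) assessed such features for one- and two-dimensional data. Duong et al. (2008) treated general dimensions by testing kernel estimates of the gradient and curvature. They showed that the bandwidth matrix minimizing their error criterion for the gradient has order $n^{-2/(d+6)}$. They concentrated on modes, and set saddle points aside as hard to identify and interpret beyond two dimensions.

Much of the related work also concerns modes. Donoho (1988) and Dümbgen and Walther (2008) give univariate confidence statements. Burman and Polonik (2009), Genovese et al. (2016) and Eckle et al. (2018) give multivariate procedures. A mode survives every uniformly small perturbation, so its existence can be established without estimating any derivative. This stability also underlies the confidence sets of Fasy et al. (2014). The available guarantees for the location of saddle points use uniform control of derivatives; see Chazal et al. (2018) and Maullin-Sapey and Davenport (2025). We know of no earlier lower bound which says how much of this control is needed.

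This paper gives such a bound, for faint non-degenerate saddles on a flat background and a known Hölder class. For $d\ge4$, establishing a stationary point is exactly as hard as estimating the gradient at one point. For $d=3$ the same holds up to a logarithmic factor, which we leave open. For $d=2$ the problem is easier by a power of $n$, and we find its exact order. The bound of Stone (1980) for derivative estimation does not give these results. It uses a perturbation of small support, and no such perturbation can remove the last stationary point from a region on whose boundary the gradient has non-zero degree.

Our construction slides each saddle out of the region along a level set, and hides its route. Pushing stationary points out along arcs is a classical device in differential topology (Hirsch, 1961). The routes are versions of the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). Such paths were used for detection bounds by Arias-Castro et al. (2008), and for the query complexity of finding stationary points by Bubeck and Mikulincer (2020).

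Section 2 states the testing problem and the lower bound. Section 3 gives the corresponding tests, and Section 4 contains two examples. All proofs are collected in the Appendix.

## 2. Lower bounds for saddle points

### 2.1. The testing problem

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent with density $f$ on $\mathbb R^d$, $d\ge2$. Let $B$ be the closed unit ball and $U$ the concentric open ball of radius 2. Fix $s>1$ and $L>0$, put $\ell=\lceil s\rceil-1$, and define

$$
\|f\|_s=\max_{|a|\le\ell}\sup_U|\partial^af|+\max_{|a|=\ell}\ \sup_{\boldsymbol x\ne\boldsymbol x'\in U}\frac{|\partial^af(\boldsymbol x)-\partial^af(\boldsymbol x')|}{\|\boldsymbol x-\boldsymbol x'\|^{s-\ell}} .
$$

Let $\mathcal F$ be the class of densities with $\|f\|_s\le L$. To declare that $B$ contains a stationary point is to reject

$$
H_0:\quad f\in\mathcal F\ \text{ and }\ \nabla f(\boldsymbol x)\ne\mathbf 0\ \text{ for all }\boldsymbol x\in B .
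$$

We consider the alternatives $f_\delta=f_0+\delta b$ under conditions (A1)–(A3).

(A1) The density $f_0$ is $C^\infty$ and is constant on $U$, with value in $(0,L)$. The profile $b$ is $C^\infty$, has compact support in $U$, and integrates to zero.

(A2) The profile has at least one stationary point in $B$. Its stationary points in $B$ are interior and non-degenerate, and $b$ takes different values at them.

(A3) None of these points is a local extremum.

Fix $\delta_0>0$ such that $f_\delta\in\mathcal F$ for $0<\delta\le\delta_0$. For fixed $\alpha\in(0,1)$, let $\pi_n(\delta)$ be the supremum of the power at $f_\delta$ over all randomized tests of $H_0$ with level $\alpha$. These tests may use full knowledge of $f_\delta$. Positive constants $c,C$ may change between occurrences and may depend on $d,s,L,f_0,b$ and the kernel, but not on $n$ or $\delta$.

Two benchmarks follow from standard results. Uniformly over $\mathcal F$, and with probability tending to one, a suitable kernel estimator satisfies

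$$
\sup_B|\hat f-f|\le C\Big(\frac{\log n}{n}\Big)^{s/(2s+d)},\qquad
\sup_B\|\nabla\hat f-\nabla f\|\le C\Big(\frac{\log n}{n}\Big)^{(s-1)/(2s+d)};\tag{1}
$$

see Giné and Nickl (2016, Chapter 5). If (A3) fails, an amplitude of the first order in (1) suffices to reject $H_0$: compare $\hat f$ at the extremum with its values on a surrounding sphere. For a saddle, the second order suffices: compute the degree of $\nabla\hat f$ on that sphere.

### 2.2. The lower bound

Put

$$
\delta_n=\begin{cases}
(n^{-2}\log n)^{(s-1)/(4s+3)},& d=2,\\[2pt]
(n\log^2n)^{-(s-1)/(2s+3)},& d=3,\\[2pt]
n^{-(s-1)/(2s+d)},& d\ge4 .
\end{cases}\tag{2}
$$

**Theorem 1.** *Suppose (A1)–(A3) hold, and let $\alpha'>\alpha$. There is a $c>0$ such that, for all large $n$,*

$$
\pi_n(\delta)\le\alpha'\qquad\text{whenever }\ 0<\delta\le c\,\delta_n .
$$

Appendix A.1 contains the proof. The null densities used there have no stationary point of any kind in $B$. The bound therefore also applies to tests of the wider hypothesis that $B$ contains no saddle point.

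For every $d\ge2$, $\delta_n$ exceeds the first order in (1) by a power of $n$. So there is a polynomial range of amplitudes in which a mode can be established but a saddle cannot. When only the first derivatives are bounded, modes can still be established, whereas saddles cannot at any sample size.

**Corollary 1.** *Suppose (A1)–(A3) hold. Replace $\mathcal F$ by the class of $C^\infty$ densities which, together with their first partial derivatives, are bounded by $L$ on $U$. Then $\pi_n(\delta)=\alpha$ for all sufficiently small $\delta>0$ and every $n$.*

## 3. Hypothesis tests for stationary points

### 3.1. A test based on the kernel gradient estimator

A simultaneous band protects against a large error at any one location, and pays a logarithmic factor for doing so. We only need protection against a connected run of large errors. Counting such runs is a standard argument in percolation; see Arias-Castro and Grimmett (2013) for percolation methods in detection.

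Let $K$ be a $C^\infty$ kernel supported in $[-\frac12,\frac12]^d$, with integral one and vanishing moments of orders $1,\dots,\ell-1$. For $s\le3$ it can be a symmetric probability density. Put $h=n^{-1/(2s+d)}$ and $\mathbf H=h^2\mathbf I$. Draw $N$ from the Poisson distribution with mean $n/2$, and let

$$
\widehat{\nabla f}(\boldsymbol x)=\frac2n\sum_{i=1}^N\nabla K_{\mathbf H}(\boldsymbol x-\boldsymbol X_i),\qquad K_{\mathbf H}(\boldsymbol x)=h^{-d}K(\boldsymbol x/h).
$$

No declaration is made if $N>n$.

A *cell* is a closed cube of the grid $h\mathbb Z^d$ which lies in $B$. A *chain* is a sequence of $k=\lceil\log n\rceil$ distinct cells, each touching the next. A *frame* consists of two objects:

- cubes $B_0\subset B_1\subset B$ made of cells, where $B_1$ is obtained by adding at least $k$ layers of cells to $B_0$;
- a continuous unit vector field $\boldsymbol V$ on the closed shell between them, with non-zero degree on $\partial B_0$.

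Put $\Delta_n=C_*n^{-(s-1)/(2s+d)}$. A cell of the shell *agrees* if $\boldsymbol V^{\mathrm T}\widehat{\nabla f}>\Delta_n$ throughout it. The frame is *significant* if, in every chain in its shell, more than half of the cells agree.

**Theorem 2.** *Let $d\ge2$. There are $C_*$ and $n_0$, depending only on $d,s,L,K$, with the following property. For $n\ge n_0$ and $f\in\mathcal F$, with probability at least $1-1/n$, all frames simultaneously satisfy:*

*(i) if the frame is significant, then $f$ has a stationary point in $B_1$;*

*(ii) if $\boldsymbol V^{\mathrm T}\nabla f>2\Delta_n$ on the shell, then the frame is significant.*

*Consequently, under (A1)–(A2), $\pi_n(\delta)\to1$ uniformly over $Cn^{-(s-1)/(2s+d)}\le\delta\le\delta_0$, for some $C$.*

The proof is in Appendix A.2. Since the statement is simultaneous, the frame may be chosen after looking at the data. The test establishes the existence of a stationary point; it does not classify it.

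### 3.2. A test for bivariate data

In the plane a level set is a curve, so a saddle has no choice of route once its level is fixed. Weak evidence can then be added along each level curve. Searching over the levels produces the logarithm in (2).

**Theorem 3.** *Let $d=2$ and suppose (A1)–(A3) hold. There is a $C$ such that $\pi_n(\delta)\to1$ uniformly over $C\delta_n\le\delta\le\delta_0$.*

The test is constructed in Appendix A.3. It uses $f_\delta$, and its purpose is to show that Theorem 1 is sharp for $d=2$, including the logarithm.

### 3.3. Comparison with pointwise gradient tests

These results bear on the framework of Duong et al. (2008) in four ways.

1. Their null hypothesis is that the gradient vanishes at a given point, and failure to reject it does not establish a stationary point. Theorem 2 obtains such a guarantee from the same type of estimator.
2. Their gradient theory assumes bounded third derivatives, which corresponds to $s=3$. Our bandwidth matrix is then $n^{-2/(d+6)}\mathbf I$, of the order in their Theorem 2. For our testing problem and $d\ge4$, no other bandwidth, kernel or statistic improves the resulting rate. For $d=3$ any gain is at most logarithmic.
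3. The logarithmic cost of the simultaneous gradient band in (1) can be removed for every $d\ge2$.
4. For $d=2$ and a specified alternative, the gradient estimation rate can be improved by a power of $n$.

## 4. Examples

### 4.1. Removing a saddle

Let $\chi$ be smooth, with values in $[0,1]$, support in $[-1,1]$ and $\chi(0)=1$. The function

$$
F(x,y)=y\{x-2\chi(y/h)\}
$$

equals $xy$ for $|y|\ge h$, and differs from it by at most $2h$. It has no stationary point in $[-1,1]^2$, because $\partial_xF=y$ and $\partial_yF(x,0)=x-2$. So a strip of width $2h$ removes the saddle at a height of order $h$. Removing a mode requires a height of order one.

This fixed strip gives only the weaker bound $n^{-(s-1)/(2s+1)}$. Theorem 1 comes from randomizing it without creating new stationary points.

### 4.2. Bounded third derivatives

The table gives orders of sample size as $\delta\to0$, for $s=3$. We write $l=\log(1/\delta)$.

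| $d$ | Mode: sufficient by (1) | Saddle: sufficient by (1) | Saddle: critical order |
|---|---|---|---|
| 2 | $\delta^{-8/3}\,l$ | $\delta^{-4}\,l$ | $\delta^{-15/4}\,l^{1/2}$ |
| 3 | $\delta^{-3}\,l$ | $\delta^{-9/2}\,l$ | between $\delta^{-9/2}\,l^{-2}$ and $\delta^{-9/2}$ |
| 4 | $\delta^{-10/3}\,l$ | $\delta^{-5}\,l$ | $\delta^{-5}$ |
| 5 | $\delta^{-11/3}\,l$ | $\delta^{-11/2}\,l$ | $\delta^{-11/2}$ |

## 5. Conclusion

For faint non-degenerate features and a known Hölder class, saddle points are polynomially harder to establish than modes. The critical amplitude has been found up to constants for $d=2$ and $d\ge4$. For $d=3$ the two bounds differ by a factor $(\log n)^{2(s-1)/(2s+3)}$, and we have not closed this gap. The results concern the true density, and place no restriction on statements about a smoothed version of it.

## Appendix. Proofs

### A.1. The lower bound

Lemmas 1–3 reduce Theorem 1 to the construction of a random perturbation of a quadratic form. We write points as $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, omitting $z$ when $d=2$.

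**Lemma 1.** *Suppose (A1)–(A3) hold. For small $\varepsilon>0$ put $\mathcal D=[-\varepsilon,1]\times[-\varepsilon,\varepsilon]^{d-1}$. For each stationary point $p\in B$ of $b$ there are a non-degenerate quadratic form $R$ and a smooth embedding $\Theta$ of a neighbourhood of $\mathcal D$ into $U$ such that $\Theta(0)=p$,*

$$
b\circ\Theta=b(p)+Q,\qquad Q(x,y,z)=xy+R(z),
$$

*and $\Theta$ maps $\mathcal D\cap\{x\ge1-\varepsilon\}$ outside $B$. The sets $\Theta(\mathcal D)$ for different $p$ are disjoint.*

**Proof.** Take a slightly larger open ball $B'\subset U$ containing no further stationary points. In $B'$, the set $\{b=b(p)\}\setminus\{p\}$ is a smooth hypersurface. In a Morse chart at $p$ it is a union of null rays. Let $Z$ be the union of $p$ and the components which contain these rays. It is relatively open and closed in the level set.

Suppose $Z\subset B$. Then $Z$ is compact, and has an open neighbourhood $O$ with closure in $B'$ and $b\ne b(p)$ on $\partial O$. For small $r>0$, the set $\{b=b(p)+r\}\cap O$ is a non-empty compact hypersurface. By the Jordan–Brouwer theorem it encloses a local extremum in $B'$, contrary to (A3). So the component of some null ray leaves $B$.

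By a linear change, choose the Morse chart $\Theta_0$ so that $b\circ\Theta_0=b(p)+Q$ and this ray is the positive $x$-axis. For small $r>0$, join $\Theta_0(r,0,0)$ to a point outside $B$ by an embedded arc in that component. Extend its velocity to a vector field with compact support in $B'\cap\{\nabla b\ne0\}$, and project the field orthogonally to $\nabla b$. Its flow gives a diffeomorphism $\Phi$ which preserves $b$, fixes $p$, and takes $\Theta_0(r,0,0)$ outside $B$.

Put $\Theta(x,y,z)=\Phi\{\Theta_0(rx,y/r,z)\}$ and take $\varepsilon$ small. The images are disjoint because $|Q|\le C\varepsilon$ on $\mathcal D$ and the values $b(p)$ differ. □

From now on $h>0$ is small, and constants do not depend on $h$ or on random choices. Call a function $g$ *tame* if $|\partial^ag|\le C_ah^{1-|a|}$ for all $|a|\ge1$. Equivalently, $g(h\,\cdot)/h$ has bounded derivatives of every positive order. Compositions of tame maps are therefore tame, and fixed smooth maps are tame on compact sets. If $g$ is tame on $U$ and $|g|\le1$, interpolation between orders $\ell$ and $\ell+1$ gives $\|g\|_s\le Ch^{1-s}$.

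The next lemma is a smooth version of the unpredictable paths cited in Section 1.

**Lemma 2.** *Fix an integer $q\ge1$ and $\theta\in(0,\frac12]$. Put $G=\log^2(1/h)$ if $q=1$, and $G=1$ if $q\ge2$. There is a random tame function $\gamma:\mathbb R\to\mathbb R^q$, with $\gamma=0$ on $[-h,h]$ and $\|\gamma'\|\le\theta$, which has the following property. For $\rho\ge1$ and a non-random measurable function $a$, let $M$ be the Lebesgue measure of $\{x\in[-1,1]:\|\gamma(x)-a(x)\|\le\rho h\}$. Then*

$$
\mathbb E\exp(\lambda M/h)\le(1-C\lambda\rho^qG)^{-1}\qquad\text{whenever }\ 0\le C\lambda\rho^qG<1 .
$$

**Proof.** Let $\psi$ be smooth, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$. Put $h_j=2^jh$, and let the $\zeta_{ji}$ be independent and uniform on the unit ball of $\mathbb R^q$. Define

$$
\gamma(x)=\sum_{j\ge0:\,h_j\le1}\ \sum_{|i|\ge2}\theta_jh_j\,\zeta_{ji}\,\psi(x/h_j-i),
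$$

where $\theta_j=c/\log(1/h)$ for $q=1$ and $\theta_j=c2^{-j/4}$ for $q\ge2$. Since $\sum\theta_j\le Cc$, the deterministic properties hold for small $c$.

Fix $x_1,\dots,x_k\in[-1,1]$. Put $x_0=0$ and $r_m=\min_{l<m}|x_m-x_l|$. If $r_m\ge2h$, choose $j$ with $2h_j\le r_m<4h_j$, and let $i$ be an integer nearest to $x_m/h_j$. Then $|i|\ge2$. The bump with index $(j,i)$ equals 1 at $x_m$ and vanishes at all earlier points. In particular the selected bumps are distinct.

Condition on all unselected coefficients, and reveal the selected ones in order. At step $m$ the conditional probability that $\|\gamma(x_m)-a(x_m)\|\le\rho h$ is at most $\rho^q\,\omega(r_m)$. Here $\omega=1$ on $[0,2h)$, $\omega=(2^j\theta_j)^{-q}$ on $[2h_j,4h_j)\cap[0,1]$, and $\omega=0$ beyond 1. We have

$$
\int_0^\infty\omega\le2h+\sum_j2h_j(2^j\theta_j)^{-q}\le ChG,\qquad \omega(r_m)\le\sum_{l<m}\omega(|x_m-x_l|).
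$$

Integrating over $x_k,\dots,x_1$ in turn gives $\mathbb EM^k\le k!\,(Ch\rho^qG)^k$. Now sum the exponential series. □

Since $|\gamma(x)|\le\theta|x|$, the $k$th derivative of $\gamma(x)/x$ is $O(h^{1-k}/|x|)$ for $k\ge1$ and $|x|\ge h$. Leibniz's rule then shows that, on any subset of $\{|x|\ge h\}$,

$$
\text{if } g \text{ is tame and } g=O(|x|),\text{ then } g\gamma/x \text{ is tame.}\tag{3}
$$

Call a random smooth function $g$ on $\mathcal D$ *admissible* if it has three properties:

- it is tame, with $|g|\le1$ and $\int|g|\le Ch^d$;
- it vanishes near every face of $\mathcal D$ other than $x=1$;
- $Q+g$ has no stationary point in $\mathcal D$.

A tilde denotes an independent copy. We put $\mu=n\delta^2h^{d+2}$. The next lemma applies the usual second moment method (Ingster and Suslina, 2003).

**Lemma 3.** *Suppose an admissible $g_p$ is given for each stationary point $p\in B$. There is a $c_0>0$ such that, for $0<\delta\le c_0h^{s-1}$,*

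$$
\{\pi_n(\delta)-\alpha\}^2\le e^{C\mu}\prod_p\mathbb E\exp(n\delta^2I_p)-1,\qquad I_p=\int_{\mathcal D}g_p\,\tilde g_p\,\omega_p ,
$$

*where the weights $\omega_p$ are non-random and $0\le\omega_p\le C$.*

**Proof.** Take the $g_p$ independent. Multiply each by a fixed cutoff which equals 1 for $x\le1-\varepsilon$ and 0 near $x=1$. Transport the products by the charts of Lemma 1, and let $\bar g$ be their sum. It is tame and has compact support in $U$. Fix a smooth probability density $f_1$ with compact support in $U$, away from $B$ and from the charts. Put

$$
f=f_\delta+\delta\Big(\bar g-f_1\int\bar g\Big).
$$

For small $c_0$ this is a density in $\mathcal F$. The cutoffs act only outside $B$, so $f$ satisfies $H_0$.

Let $\mathcal L$ be the likelihood ratio of the resulting mixture of sample distributions to the sample distribution under $f_\delta$. A test of level $\alpha$ rejects with probability at most $\alpha$ under the mixture. Hence $\{\pi_n(\delta)-\alpha\}^2\le\mathbb E_{f_\delta}\mathcal L^2-1$, by the Cauchy–Schwarz inequality. Also

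$$
\mathbb E_{f_\delta}\mathcal L^2=\mathbb E\Big\{1+\int_U\frac{(f-f_\delta)(\tilde f-f_\delta)}{f_\delta}\Big\}^n\le\mathbb E\exp\Big\{n\delta^2\Big(\sum_pI_p+Ch^{2d}\Big)\Big\}.
$$

Here $\omega_p$ is the squared cutoff times $|\det\Theta'|/(f_\delta\circ\Theta)$. Finally $h^{2d}\le h^{d+2}$. □

In both cases below we define $h$ by $c_0h^{s-1}=c\delta_n$, where $c$ is the constant of Theorem 1. Lemma 3 then applies to every $\delta\le c\delta_n$. We treat one stationary point at a time and drop the subscript $p$.

**Proof of Theorem 1 for $d\ge3$.** Let $\chi_0:\mathbb R^{d-1}\to[0,1]$ be smooth, supported in the unit ball, and equal to 1 at the origin and nowhere else. Let $A_0$ be smooth and convex, with $A_0(\xi)=0$ for $\xi\le-1$ and $A_0(\xi)=\xi+\frac12$ for $\xi\ge0$. Put $A(x)=hA_0(x/h)$, so that $0\le A'\le1$ and $A(x)>x$. Define

$$
F=Q-A(x)\,y\,\chi_0(y/h,z/h).
$$

The derivative $\partial_xF=y(1-A'\chi_0)$ vanishes only if $y=0$. In that case $\nabla_zF=\nabla R(z)$, which vanishes only if $z=0$. At $y=z=0$ we have $\partial_yF=x-A(x)<0$. So $F$ has no stationary point.

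Take $\gamma$ from Lemma 2 with $q=d-2$. Define $\Psi(x,y,z)=(x,y_*,z_*)$ by

$$
z_*=z-\gamma(x),\qquad y_*=y+\frac{R(z)-R(z_*)}{x}.
$$

This map is the identity for $|x|\le h$. It is a diffeomorphism, and $Q\circ\Psi=Q$. Put

$$
g=F\circ\Psi-Q=-A(x)\,y_*\,\chi_0(y_*/h,z_*/h).
$$

Then $Q+g$ has no stationary point.

In terms of the bilinear form of $R$, we have $y_*=y+R(2z_*+\gamma,\gamma/x)$. By (3), $\Psi$ is tame where $\|z_*\|\le h$, and so $g$ is tame. On its support in $\mathcal D$ we have $x\ge-h$ and $|y|+\|z\|\le C(h+\theta)$. Moreover $|g|\le2h$, and each section of the support at fixed $x$ has volume at most $Ch^{d-1}$. Thus $g$ is admissible when $\theta$ is a small constant.

The sections of $g$ and $\tilde g$ meet only where $\|\gamma-\tilde\gamma\|\le2h$. Condition on $\tilde\gamma$, and use Lemma 2 with $a=\tilde\gamma$ and $\rho=2$. Since $n\delta^2|I|\le C\mu M/h$,

$$
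\mathbb E\exp(n\delta^2I)\le(1-C\mu G)^{-1}.
$$

For large $n$, (2) gives $\mu G\le c_0^2nh^{2s+d}G\le Cc^{(2s+d)/(s-1)}$. Lemma 3 completes the proof when $c$ is small. □

**Proof of Theorem 1 for $d=2$.** Here the saddle is first raised to a random level. It is then moved along that level by a perturbation of mean zero.

*Step 1: the route.* Put $W=\lfloor h^{-1/20}\rfloor$ and $\tau=9Wh$. Let $t$ be uniform on $\{9h,18h,\dots,\tau\}$. Independently, take $\gamma$ from Lemma 2 with $q=1$ and $\theta=\frac12$. Let $\beta(\xi)=\exp\{-\xi^2/(1-\xi^2)\}$ for $|\xi|<1$, and $\beta=0$ otherwise. Define

$$
\xi=\frac{x+\gamma(x)}{\sqrt t},\quad D(x)=t\beta(\xi),\quad \eta(x)=\frac{t-D(x)}x,\quad w=h+D,\quad u=\frac{y-\eta}{w}.
$$

The function $D$ is tame. It satisfies $xD'\le0$ and $|D'|\le C|x|$, and vanishes for $|x|\ge2\sqrt t$.

The function $\beta_1(\xi)=\{1-\beta(\xi)\}/\xi$ is smooth, has bounded derivatives, and is $O(\min\{1,|\xi|\})$. We have $\eta=\sqrt t\,\beta_1(\xi)(1+\gamma/x)$. By (3), $\eta$ is smooth and tame, with $\eta(0)=0$ and $|\eta|\le C\sqrt t$. The pair $(x,u)$ is a global coordinate system, in which $Q=t+xwu-D$.

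*Step 2: removing the saddle.* Let $\chi$ be smooth and even, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$. Choose it with $\chi'<0$ on $(\frac12,1)$, and concave on $[\frac12,\frac34]$. For $0<\kappa\le h^2$ put

$$
F=t+\{1-\chi(u)\}(xwu-D)+\kappa(x-2)u\chi(u).
$$

We claim that $F$ has no stationary point with $|x|\le1$ if $\kappa$ is small enough, depending only on $h$.

Where $|u|\ge1$, $F$ has the gradient of $Q$, whose only stationary point has $u=0$. Where $|u|\le\frac12$, we have $\partial_uF=\kappa(x-2)\ne0$. For $\frac12<|u|<1$ we use

$$
u\,\partial_xF=(1-\chi)\{wu^2-uD'(1-xu)\}+\kappa u^2\chi,\tag{4}
$$

$$
u\,\partial_uF=(1-\chi)xwu+|u\chi'|(xwu-D)+\kappa(x-2)u(u\chi)'.\tag{5}
$$

If $xu\ge0$, then $uD'\le0$ and (4) is positive.

Suppose that $xu<0$ and (5) vanishes. Its first two terms are non-positive. Also $|x|h+D\ge h^2$, because $D\ge h$ for $|x|\le h$. Therefore

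$$
|\chi'(u)|\le C\kappa/h^2,\qquad \{1-\chi(u)\}|x|\le C\kappa/h .
$$

As $\kappa\to0$ with $h$ fixed, the first bound forces $|u|$ towards $1$ or $\frac12$. Near 1, the second bound gives $x\to0$, so $D'\to0$ and (4) is positive. Near $\frac12$, concavity gives $1-\chi\le(|u|-\frac12)|\chi'|=o(\kappa)$, so (4) equals $\kappa/4+o(\kappa)$. These estimates are uniform in $t$ and $\gamma$. This proves the claim, and we fix such a $\kappa$.

With $v=y-\eta$,

$$
F-Q=(w-h-xv)\chi(v/w)+\kappa(x-2)(v/w)\chi(v/w).\tag{6}
$$

By homogeneity in $(v,w)$, this is a tame function of $(x,v,w)$ for $|x|\le1$ and $h\le w\le1$. Hence it is tame in $(x,y)$.

*Step 3: ending the strip and centring it.* For $2\sqrt t\le|x|\le1$ we have

$$
Q=t+xhu,\qquad F=t+xhP(x,u),\qquad P=u\{1-\chi(u)+e(x)\chi(u)\},
$$

where $e(x)=\kappa(x-2)/(xh)$ and $|e|\le\sqrt h$.

For negative $x$ in this range, $0<e<1$ and $\partial_uP\ge e$. So both $F$ and $Q$ have negative $y$-derivative. We may therefore multiply $F-Q$ by a cutoff in $x$ which falls from 1 at $-3\sqrt t$ to 0 at $-4\sqrt t$, without creating a stationary point. As $F-Q=O(h)$ there, tameness is preserved.

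For positive $x$ in this range, $\partial_uP\ge-C\sqrt h$, and $\partial_uP=1$ for $|u|\ge1$. Let $\varphi\ge0$ be smooth and supported in $[-1,1]$, with integer translates summing to one. With new independent random signs $\sigma_i$, put $\sigma(x)=\sum_i\sigma_i\varphi(x/h-i)$. Each of the values $\pm1$ is taken by $\sigma(x)$ with probability at least $\frac14$.

Let $\chi_1$ be a smooth cutoff, equal to 1 on $[-1,1]$ and to 0 outside $(-4,4)$, with $|\chi_1'|\le\frac12$. Define

$$
\Lambda(x,u)=u+\sigma(x)\chi_1(u),\qquad \bar P(x,u)=\mathbb E_\sigma P\{x,\Lambda(x,u)\}.
$$

Then $\frac12\le\partial_u\Lambda\le\frac32$, and at each point $|\Lambda|\ge1$ with probability at least $\frac14$. Hence $\partial_u\bar P\ge\frac18-C\sqrt h\ge\frac1{10}$. Also $\bar P=u$ for $|u|\ge4$.

Let $T(x,\cdot)$ be the inverse of $\bar P(x,\cdot)$, and put $\Lambda^*(x,u)=\Lambda\{x,T(x,u)\}$. By construction,

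$$
\mathbb E_\sigma P\{x,\Lambda^*(x,u)\}=u .
$$

Let $r(x)$ be a cutoff rising from 0 at $3\sqrt t$ to 1 at $4\sqrt t$. For $x\ge2\sqrt t$, replace $u$ in $F$ by $(1-r)u+r\Lambda^*$. This expression has positive $u$-derivative, so the replacement is a diffeomorphism and creates no stationary point.

In the variables $(x/h,u)$, the functions $P,\Lambda,\bar P$ and $r$ have bounded derivatives of all positive orders. So has $T$, by the inverse function theorem. Tameness is therefore preserved.

Let $g$ be the resulting function minus $Q$. It vanishes for $x<-4\sqrt\tau$. By (6) and the construction it has the following properties.

(a) For $|x|\le4\sqrt\tau$, it is supported in $|y-\eta|\le2\tau$, and $|g|\le D+C\tau^{3/2}$.

(b) For $x>4\sqrt\tau$, it depends only on $t$ and the signs. It is supported in $|y-t/x|\le4h$, and satisfies $|g|\le Ch$ and $\mathbb E(g\mid t)=0$.

In particular $|y|\le C\sqrt\tau$ on its support, and $\int|g|\le C(\tau^{5/2}+h^2)\le Ch^2$. So $g$ is admissible.

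*Step 4: the second moment.* Our choice of $h$ gives, for large $n$,

$$
\mu^2/h\le c_0^4n^2h^{4s+3}\le c'\log(1/h),\tag{7}
$$

where $c'\to0$ as $c\to0$. Recall that $n\delta^2=\mu/h^4$ and $\tau\le9h^{19/20}$. Write $I=I_a+I_b$, according to the two ranges of $x$ above.

In $I_a$, the points with $D(x)\le\tau h^{1/4}$ contribute at most $C\tau^{7/2}h^{1/4}$, by (a). After multiplication by $n\delta^2$ this is $O\{h^{3/40}\log(1/h)\}$.

At any other $x\ne0$ which contributes, $\beta(\xi)>h^{1/4}$ and $|\eta-\tilde\eta|\le4\tau$. Fix $x$ and $t$, and regard $\eta$ as a function of $\gamma(x)\in[-|x|/2,|x|/2]$. The condition $\beta(\xi)>h^{1/4}$ defines an interval, on which

$$
\frac{\partial\eta}{\partial\gamma}=\frac{2(x+\gamma)\,\beta(\xi)}{x(1-\xi^2)^2}\ge h^{1/4}.
$$

Given $t$ and the independent copy, $\gamma(x)$ must therefore lie in a specified interval of length $8\tau h^{-1/4}$.

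These points contribute at most $C\tau^3M$, where $M$ is as in Lemma 2 with $\rho=Ch^{-3/10}$. Apply that lemma with $\lambda=C\mu\tau^3/h^3$. Since $\lambda\rho G=O\{h^{1/20}\log^3(1/h)\}$, we obtain

$$
\mathbb E\exp(2n\delta^2I_a)\le1+o(1).
$$

By (b), $I_b=0$ unless $t=\tilde t$, an event of probability $1/W$. Given $t$ and the independent copy, $I_b$ is a centred function of $O(1/h)$ independent signs. Changing one sign alters it by at most $Ch^4$.

A centred function $Z$ of independent variables with bounded differences $d_i$ satisfies $\mathbb Ee^{Z}\le\exp(\sum d_i^2/8)$ (McDiarmid, 1989). With (7) this gives

$$
\mathbb E\exp(2n\delta^2I_b)\le1+W^{-1}\exp(C\mu^2/h)\le1+W^{-1}h^{-Cc'},
$$

which tends to one for small $c$. By the Cauchy–Schwarz inequality, $\mathbb E\exp(n\delta^2I)\le1+o(1)$. Since $\mu\to0$, Lemma 3 completes the proof. □

**Proof of Corollary 1.** The first derivatives of the admissible functions are bounded uniformly in $h$. So for a fixed small $\delta$, the densities $f$ in the proof of Lemma 3 belong to the new null hypothesis for all small $h$. As $h\to0$, $\int|f-f_\delta|\to0$. For fixed $n$, the power of a test at $f_\delta$ is therefore at most its level. □

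### A.2. The kernel gradient test

In Poisson calculations we extend the sample to an infinite sequence. More than $n$ observations are needed with probability at most $e^{-cn}$.

**Proof of Theorem 2.** Call a cell *erratic* if $\|\widehat{\nabla f}-\nabla f\|>\Delta_n$ somewhere in it. By Taylor's theorem the bias is at most $Ch^{s-1}$. The Sobolev inequality on a cell $\mathcal C$ gives

$$
\mathbb E\sup_{\mathcal C}\|\widehat{\nabla f}-\mathbb E\widehat{\nabla f}\|^2\le C\sum_{|a|\le d}h^{2|a|}\sup_{\mathcal C}\operatorname{tr}\operatorname{Var}\big(\partial^a\widehat{\nabla f}\big)\le\frac C{nh^{d+2}}=Ch^{2s-2}.
$$

So each cell is erratic with probability at most $p_*$, where $p_*\to0$ as $C_*\to\infty$.

Divide the cells into $2^d$ classes by the parities of their grid indices. Within a class these events are independent, as they depend on disjoint parts of a Poisson process. Any set of at least $k/2$ cells contains at least $k/2^{d+1}$ from one class. The probability that some chain has at least $k/2$ erratic cells is therefore at most

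$$
Ch^{-d}\,3^{dk}\,2^k\,p_*^{\,k/2^{d+1}}\le Cn^{-2}
$$

for large $C_*$. Hence, for large $n$ and with probability at least $1-1/n$, we have $N\le n$ and every chain has fewer than $k/2$ erratic cells. This event does not involve the frame, and we assume that it occurs.

Under the condition in (ii), every cell of the shell which is not erratic agrees. This proves (ii).

For (i), suppose that $\nabla f\ne\mathbf 0$ on $B_1$. Call a cell of the shell *contrary* if $\boldsymbol V^{\mathrm T}\nabla f\le0$ somewhere in it. We show that some chain consists of contrary cells.

Suppose not. Let $E$ be the union of $B_0$ and all contrary cells linked to it through touching contrary cells. Then $E$ extends at most $k-1$ layers beyond $B_0$. Let $\Omega$ be its open $h/2$-neighbourhood in the maximum norm, so that $\overline\Omega\subset B_1$. Each point of $\partial\Omega$ lies in a cell which touches $E$ but is not part of $E$. Such a cell is not contrary, so $\boldsymbol V^{\mathrm T}\nabla f>0$ on $\partial\Omega$.

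Extend $\boldsymbol V$ continuously to $B_0$, with values in $\mathbb R^d$. Homotopy invariance and excision for the Brouwer degree give

$$
\deg(\nabla f,\Omega,\mathbf 0)=\deg(\boldsymbol V,\Omega,\mathbf 0)=\deg(\boldsymbol V,\operatorname{int}B_0,\mathbf 0)\ne0 .
$$

This contradicts $\nabla f\ne\mathbf 0$, so a chain of contrary cells exists. A contrary cell which agrees is erratic. Hence fewer than half of the cells in this chain agree, and the frame is not significant. This proves (i).

For the last assertion, reject $H_0$ when some frame is significant. By (i) the level is at most $1/n$. Around a non-degenerate stationary point of $b$ there are frames, with shells of width bounded away from zero, on which $\|\nabla b\|\ge c$ and $\boldsymbol V=\nabla b/\|\nabla b\|$ has degree $\pm1$. Part (ii) applies to $f_\delta$ once $c\delta>2\Delta_n$. □

### A.3. The bivariate test

Theorem 3 rests on Lemma 4, which shows that any way of removing a planar saddle by a uniformly small perturbation leaves a trace along a single level. Write $S_\rho=[-\rho,\rho]^2$.

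**Lemma 4.** *Let $F$ be $C^1$ near $S_1$. Suppose that on $S_1$ it has no stationary point and satisfies $|F-xy|\le\frac1{20}$. Then there is a $t$ with $|t|\le\frac1{20}$ such that, for every $\rho\in[\frac12,1]$, some point of $\partial S_\rho$ satisfies*

$$
F=t\qquad\text{and}\qquad\|\nabla(F-xy)\|\ge\tfrac12 .
$$

**Proof.** Let $t$ be the supremum of $\min_\Gamma F$ over paths $\Gamma$ in $S_1$ from $(-1,-1)$ to $(1,1)$. The diagonal is one such path, and every such path meets the other diagonal. Hence $|t|\le\frac1{20}$.

Suppose the assertion fails for some $\rho$. On each side of $S_\rho$, the function $F-t$ has opposite signs at the two ends. At each of its zeros, its tangential derivative has the strict sign of that of $xy$. So it has exactly one zero on each side, and the crossing is transversal.

The set $\{F=t\}\cap S_\rho$ is thus a compact one-dimensional manifold with four end points. It has no closed component, since such a component would enclose an extremum. It therefore consists of two disjoint arcs, which cut off two opposite corners. The other two corners are joined by a path on which $F-t$ has a constant strict sign.

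Prolong this path along the diagonal to the corners of $S_1$. The sign is preserved, because $|F|\ge\frac15$ on the added segments. A positive sign contradicts the definition of $t$. If the sign is negative, the path meets every $\Gamma$. Then $t$ is at most the maximum of $F$ on the path, which is less than $t$. □

**Proof of Theorem 3.** Take a Morse chart $\Theta:S_1\to B$ at a saddle, with $b\circ\Theta=b(p)+c_1xy$ and $c_1>0$. For $f\in\mathcal F$ put

$$
\phi=(f-f_\delta)\circ\Theta,\qquad F=xy+\phi/(c_1\delta).
$$

The Hölder norm of $\phi$ of order $s$ is bounded. Under $H_0$, $F$ has no stationary point in $S_1$.

Let $1/h$ be the smallest even integer exceeding $(n^2/\log n)^{1/(4s+3)}$. Suppose that $C_1\delta_n\le\delta\le\delta_0$, and put $\mu=n\delta^2h^4$. Then

$$
h^{s-1}\le\delta/C_1,\qquad \mu^2/h\ge cC_1^4\log n .\tag{8}
$$

*The statistics.* Tile $S_1$ by squares $\mathcal C$ of side $h$. Let $\psi_{\mathcal Cj}$ be an orthonormal basis in $L^2(\mathcal C)$ of the polynomials of degree at most $\ell$. With $\nu=n/4$, put $e_{\mathcal C}=\nu\sum_j(\int_{\mathcal C}\psi_{\mathcal Cj}\phi)^2$. Taylor's theorem and the equivalence of norms on polynomials give

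$$
|\phi|+h\|\nabla\phi\|\le C\{h^{-1}(e_{\mathcal C}/\nu)^{1/2}+h^s\}\quad\text{on }\mathcal C.\tag{9}
$$

Take two independent subsamples whose sizes are Poisson with mean $\nu$, and do not reject if they require more than $n$ observations. From the first, form

$$
Y_{\mathcal Cj}=\nu^{-1/2}\Big\{\sum_{\boldsymbol X_i\in\Theta(\mathcal C)}\frac{\psi_{\mathcal Cj}}{|\det\Theta'|}(\Theta^{-1}\boldsymbol X_i)-\nu\int_{\mathcal C}\psi_{\mathcal Cj}\,f_\delta\circ\Theta\Big\}.
$$

Form $\tilde Y_{\mathcal Cj}$ from the second, and put $\hat e_{\mathcal C}=\sum_jY_{\mathcal Cj}\tilde Y_{\mathcal Cj}$.

The mean of $Y_{\mathcal Cj}$ is $\nu^{1/2}\int_{\mathcal C}\psi_{\mathcal Cj}\phi$. Its cumulant of order $m\ge2$ is $O\{(\nu h^2)^{1-m/2}\}=O(1)$. The $\hat e_{\mathcal C}$ are independent, with means $e_{\mathcal C}$ and variances at most $C(1+e_{\mathcal C})$. Under $f_\delta$ they are centred and have bounded fourth moments.

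Let $(x_{\mathcal C},y_{\mathcal C})$ be the centre of $\mathcal C$. For $t\in h\mathbb Z$ with $|t|\le\frac1{10}$, define

$$
T_t=\sum_{\mathcal C\not\subset S_{1/2}}a_{\mathcal Ct}\,\hat e_{\mathcal C},\qquad a_{\mathcal Ct}=\big(1+|t-x_{\mathcal C}y_{\mathcal C}|/h\big)^{-2}.
$$

Outside $S_{1/2}$, each band $jh\le xy\le(j+1)h$ contains $O(1/h)$ centres. So the weights in $T_t$ sum to at most $C/h$. For a small constant $c_2$, reject $H_0$ when

$$
\max_{\mathcal C}\hat e_{\mathcal C}\le c_2\mu/h^2\qquad\text{and}\qquad\max_tT_t\le c_2\mu/h.\tag{10}
$$

*The level.* Let $f$ satisfy $H_0$. We take $c_2$ small, depending only on $c_1$ and the constant in (9), and then take $C_1$ large.

Suppose first that $\sup|\phi|>c_1\delta/20$. By (8) and (9), some square has $e_{\mathcal C}\ge2c_2\mu/h^2$. Since $\mu/h^2\to\infty$, Chebyshev's inequality shows that the first condition in (10) fails with probability tending to one.

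Otherwise Lemma 4 gives a level $t_0$. Apply it to the middle curve of each of the $1/(2h)$ layers of squares outside $S_{1/2}$. We obtain $1/(2h)$ distinct squares, each containing a point where

$$
|\phi|+h\|\nabla\phi\|\ge c_1\delta\,(|t_0-xy|+h/2).
$$

Let $t$ be a grid level nearest to $t_0$. At these points $|t-x_{\mathcal C}y_{\mathcal C}|\le|t_0-xy|+2h$. By (8) and (9), each of these squares has $a_{\mathcal Ct}e_{\mathcal C}\ge4c_2\mu$. As every $e_{\mathcal C}$ is non-negative,

$$
\mathbb ET_t\ge2c_2\mu/h,\qquad\operatorname{Var}T_t\le C(1/h+\mathbb ET_t).
$$

The second condition in (10) therefore holds with probability at most $C(h/\mu^2+h/\mu)$, which tends to zero by (8). Both estimates are uniform over $H_0$, so the test has level $\alpha$ for large $n$.

*The power.* Under $f_\delta$, Chebyshev's inequality and a union bound show that the first condition in (10) fails with probability at most $Ch^2/\mu^2\to0$.

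For the second we use the Fuk–Nagaev inequality (Nagaev, 1979). It states that independent centred variables $Z_i$ satisfy, for $z>0$ and absolute constants,

$$
\mathbb P\Big(\sum Z_i>z\Big)\le Cz^{-4}\sum\mathbb EZ_i^4+\exp\Big(-cz^2\Big/\sum\mathbb EZ_i^2\Big).
$$

Taking $z=c_2\mu/h$ and using (8), we find for large $C_1$ that

$$
\mathbb P(T_t>c_2\mu/h)\le Ch^3/\mu^4+\exp(-c\mu^2/h)\le Ch/\log^2n+1/n .
$$

There are $O(1/h)$ levels, and $nh\to\infty$. Hence the power tends to one, uniformly in $\delta$. □
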